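# Subadditivity and robustness of risk measures under moment bounds: the variance threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distribution-based risk measure cannot be both robust and subadditive on all portfolios. We study what remains of this conflict when subadditivity is required only in markets where the $L^2$ norm of every position is at most $\kappa$ times its $L^1$ norm. For each $\kappa$ we construct a monotone, cash additive, positively homogeneous risk measure which is exactly subadditive in all such markets, and which is weakly continuous, with finite gross-error sensitivity, at every distribution. In these markets it approximates expected shortfall at level $\alpha$ to within any prescribed multiple $\gamma$ of the mean deviation.

The $L^2$ norm marks the exact threshold. If it is replaced by any rearrangement-invariant norm and $\kappa\ge30$, a robust risk measure with finite sensitivity and the corresponding subadditivity exists if and only if that norm dominates a multiple of the $L^2$ norm. We also determine the cost of subadditivity. For $\alpha\le1/2$, $\kappa\ge30/\sqrt\alpha$ and $\gamma\le1/34$, the least worst-case sensitivity is of order $\kappa^2\log\kappa/(\alpha^3\gamma)$, against $\kappa^2/(\alpha^2\gamma)$ without subadditivity.

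Keywords: coherent risk measures, qualitative robustness, gross-error sensitivity, expected shortfall, rearrangement-invariant norms.

## Contents

1. Introduction
2. Risk measures and markets
3. Robust risk measures which are coherent in regular markets
4. The variance threshold
5. Sensitivity analysis: the price of subadditivity
6. Discussion

## 1 Introduction

A risk figure used to set capital should recognize diversification, and it should not be at the mercy of a few observations. Cont, Deguest and Scandolo [8] showed that these requirements pull in opposite directions. Expected shortfall is coherent in the sense of [2], but its historical estimator is not robust and has an unbounded sensitivity function. Averages of Value at Risk over an interior range of levels are robust, but not subadditive. The obstruction applies to all distribution-based coherent risk measures [15, 22].

Later work has mostly kept one property and weakened the other. One may keep subadditivity and restrict the perturbations of the data, by strengthening the topology or by staying in a uniformly integrable set of distributions [11, 15, 16, 19]. Arbitrary outliers are then excluded. One may instead keep robustness and give up subadditivity, as with the truncated risk measures of [7, 8] and the natural risk statistics of [14]. The same division appears in finite samples: the estimators of [3] resist corrupted data, while the coherent estimators characterized in [1] do not.

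A third approach is to ask for subadditivity only in plausible markets. Value at Risk at the usual levels is subadditive for elliptical risk factors [10], for symmetric log-concave and related laws [6, 18], and asymptotically in the tail under regular variation with finite mean [9]. These results need symmetry and a shape condition, or a passage to the limit. They leave open whether robustness and exact subadditivity can coexist in general markets, with skewed, discrete or nonlinear payoffs.

We answer this question for markets defined by a moment bound. A market is a linear space of losses, and we call it $\kappa$-regular for a norm $\|\cdot\|$ if $\|X\|\le\kappa\|X\|_1$ for all its positions $X$. We look for a single function of the loss distribution which is subadditive in every such market and robust against all perturbations.

- For the $L^2$ norm such a risk measure exists. It has finite sensitivity everywhere, and in regular markets it can be taken as close to expected shortfall as desired (Theorem 1). Its construction involves neither the number of assets nor their dependence.
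- For $\kappa\ge30$, finite sensitivity is impossible under every rearrangement-invariant norm which does not control the variance. We find the best order of the contamination bias for each such norm (Theorems 2 and 3).
- For the $L^2$ norm we find the optimal sensitivity up to absolute constants, in the range of parameters stated in the abstract. Subadditivity costs a factor of order $\alpha^{-1}\log\kappa$ (Theorem 4).

Section 2 sets up the framework and gives examples of regular markets. Section 3 contains the construction, Section 4 identifies the threshold, and Section 5 computes the optimal sensitivity. The scope of the results is discussed in Section 6.

## 2 Risk measures and markets

### 2.1 Notations

Random variables are defined on an atomless probability space and represent *losses*, so our sign convention is opposite to that of [8]. Let $\mathcal D$ be the set of all distribution functions on $\mathbb R$, and let $q_u(F)=\inf\{x:F(x)\ge u\}$. The Lévy, Kolmogorov and total variation distances satisfy $d_L\le d_K\le d_V$. A function of the distribution is applied indifferently to $X$ or to its law. For integrable $X$ put

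$$\mathrm{ES}_\alpha(X)=\frac1\alpha\int_{1-\alpha}^1q_u(X)\,du,\qquad \tau(X)=\min_m\|X-m\|_1 .$$

The *mean deviation* $\tau$ is attained at a median and will be our unit of scale.

### 2.2 Robustness and sensitivity

**Definition 1** (Robust risk measure)**.** A *risk measure* is a map $\rho:\mathcal D\to\mathbb R$ such that $\rho(X)\le\rho(Y)$ when $X\le Y$, and $\rho(\lambda X+c)=\lambda\rho(X)+c$ for $\lambda\ge0$ and $c\in\mathbb R$. It is *robust* if it is weakly continuous on $\mathcal D$.

By Hampel's theorem [12, 13], the historical estimator of a robust risk measure is qualitatively robust at every $F$. This is $\mathcal C$-robustness in the sense of [8] with the largest possible set, $\mathcal C=\mathcal D$.

**Definition 2** (Bias and sensitivity)**.** The *maximal bias* and the *gross-error sensitivity* of $\rho$ at $F$ are

$$b(\varepsilon;F)=\sup_{d_V(F,G)\le\varepsilon}|\rho(G)-\rho(F)|,\qquad S^*(F)=\limsup_{\varepsilon\downarrow0}\frac{b(\varepsilon;F)}{\varepsilon}.$$

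The sensitivity function $S(z;F)$ of [8] is the derivative of $\rho((1-\varepsilon)F+\varepsilon\delta_z)$ at $\varepsilon=0$. Wherever it exists, $|S(z;F)|\le S^*(F)$.

### 2.3 Regular markets

A *moment norm* is a norm $\|\cdot\|$ on random variables, allowed to take the value $+\infty$, which depends only on the law of $|X|$, is nondecreasing in $|X|$, and satisfies

$$\|1\|=1,\qquad \|X\|_1\le\|X\|,\qquad \|E[X\mid\mathcal G]\|\le\|X\|\quad(X\in L^1).$$

Every normalized rearrangement-invariant Banach function norm has these properties [5]. This covers the $L^p$, Orlicz and Lorentz norms. A moment norm *controls the variance* if $\|X\|_2\le c\|X\|$ for some constant $c$ and all $X$.

For an event $A$ of probability $\varepsilon$, put $\varphi(\varepsilon)=\|1_A\|$ and $\omega(\varepsilon)=\varepsilon/\varphi(\varepsilon)$. Clearly $\varphi$ is nondecreasing and $\omega(\varepsilon)\ge\varepsilon$. Conditioning on a single event shows that $\omega$ is nondecreasing and that

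$$E[|X|1_A]\le\omega(P(A))\,\|X\|.\tag{1}$$

**Definition 3** (Regular market, $\kappa$-coherence)**.** A *market* is a linear space $V\subset L^1$ containing the constants. Given a moment norm, $V$ is *$\kappa$-regular* if

$$\|X\|\le\kappa\|X\|_1\qquad\text{for all }X\in V.$$

A risk measure is *$\kappa$-coherent* if $\rho(X+Y)\le\rho(X)+\rho(Y)$ whenever $X$ and $Y$ belong to a common $\kappa$-regular market. We denote by $\mathcal C_\kappa$ the set of laws of positions in $\kappa$-regular markets.

The following examples refer to the $L^2$ norm. If $\|X\|_2\le\kappa_0\|X\|_1$ for the centered positions of $V$, then $V$ is $(1+2\kappa_0)$-regular by the triangle inequality.

**Example 2.1** (Finitely many assets)**.** Any finite family of square integrable payoffs generates a market which is $\kappa$-regular for some $\kappa$.

**Example 2.2** (Bounded kurtosis)**.** If every nonconstant position has kurtosis at most $k$, Hölder's inequality gives $\kappa_0=\sqrt k$. By Gaussian hypercontractivity this applies, with $k=81$, to all delta-gamma portfolios in any number of Gaussian factors.

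**Example 2.3** (Factor models)**.** Let $V$ be generated by any number of independent centered factors with $\|\xi_i\|_2\le c\|\xi_i\|_1$. Symmetrization and Khintchine's inequality give $\kappa_0=2\sqrt2\,c$. The factors may be skewed or discrete.

## 3 Robust risk measures which are coherent in regular markets

In this section the moment norm is the $L^2$ norm. Let $\rho_0$ be a distribution-based coherent risk measure on $L^1$ such that

$$\rho_0(X)\le\Lambda\,E[X_+]\tag{2}$$

for some $\Lambda\ge1$. Examples are $\mathrm{ES}_\alpha$, with $\Lambda=1/\alpha$, and all spectral risk measures with bounded spectrum.

**Theorem 1.** *Let $\kappa\ge2$ and $0<\gamma\le1$. There exist a risk measure $\rho$ and $\varepsilon_0>0$ such that:*

1. *$\rho$ is robust, and $S^*(F)<\infty$ for every $F\in\mathcal D$;*
2. *$\rho$ is $\kappa$-coherent;*
3. *$|\rho(F)-\rho_0(F)|\le\gamma\,\tau(F)$ for every $F\in\mathcal C_\kappa$;*
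4. *for $F\in\mathcal C_\kappa$ and every $G\in\mathcal D$ with $d_K(F,G)\le\varepsilon_0$,*
$$|\rho(G)-\rho(F)|\le C\,\frac{\Lambda^3\kappa^2\log\kappa}{\gamma}\,\tau(F)\,d_K(F,G),$$
*where $C$ is an absolute constant.*

### 3.1 The construction

We cap large losses gradually, and we add a small convex penalty on the body of the distribution. The cap creates negative curvature of order $\|Y\|_2^2$ in a direction $Y$. The penalty creates positive curvature of order $\|Y\|_1^2$. In a regular market the second effect can be made to dominate.

The device of balancing a slowly bending cap against a convex term is familiar from nonconvex regularization [24]. The minimization over location and scale below follows optimized certainty equivalents [4, 21] and Huber's concomitant scale [13].

Define the constants

$$L=16\kappa^2,\quad \ell=\log(1+L),\quad \delta=\frac{\gamma}{3\Lambda},\quad \eta=\frac\delta\ell,\quad a=\frac{\eta}{200},$$

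$$M=2\Lambda,\qquad K=\frac{20M\kappa^2}{a},\qquad \varepsilon_0=\frac{4\kappa^2}{K^2}.$$

Note that $K\ge L$ and $5\varepsilon_0<1$.

Let $h$ be the even convex function with $h(0)=0$ and $h'(x)=\log(1+\min(x,L))$ for $x\ge0$. Thus $|h'|\le\ell$, and $h''(x)=1/(1+|x|)$ on $(-L,L)$. For $W\in L^1$ put

$$\bar\rho(W)=(1-\delta)\rho_0(W)+\delta E[W],\qquad R(W)=\bar\rho(W)+\eta E[h(W)].$$

The functional $R$ is convex. The map $x\mapsto\delta x+\eta h(x)$ is nondecreasing and $2\delta$-Lipschitz, so (2) gives

$$R(W')\le R(W)+M\,E[(W'-W)_+].\tag{3}$$

The cap is the nondecreasing function

$$\theta(x)=\begin{cases}\max(x,-K)&\text{if }x\le K,\\ x-(x-K)^2/(2K)&\text{if }K\le x\le2K,\\ 3K/2&\text{if }x\ge2K.\end{cases}$$

Its oscillation is $5K/2$, and $\theta(x)+x^2/(2K)$ is convex. Set $J(Z)=R(\theta(Z))$, which is defined for every random variable $Z$.

For $s\in[0,4]$, call a pair $(m,r)\in\mathbb R\times(0,\infty)$ *$s$-admissible for $X$* if $P(X>m+Kr)\le(5-s)\varepsilon_0$. Define

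$$\Psi_s(X;m,r)=m+r\Big[J\Big(\frac{X-m}r\Big)+sa\Big],$$

$$\rho^s(X)=\inf_{(m,r)\ s\text{-admissible}}\Psi_s(X;m,r),\qquad \rho(X)=\int_2^3\rho^s(X)\,ds.\tag{4}$$

The next three subsections prove that $\rho$ satisfies Theorem 1.

### 3.2 Robustness

**Lemma 1.** *If $0\le s\le s+t\le4$ and $P(X'>X)\le t\varepsilon_0$, then $\rho^s(X')\le\rho^{s+t}(X)$.*

*Proof.* A pair which is $(s+t)$-admissible for $X$ is $s$-admissible for $X'$. By (3), replacing $X$ by $X'$ increases the term $J$ by at most $M(5K/2)t\varepsilon_0=ta/2$. Hence $\Psi_s(X';m,r)\le\Psi_{s+t}(X;m,r)$. □

*Proof of Theorem 1, part 1.* By Lemma 1, $\rho^s(X)$ is nondecreasing in $X$ and in $s$. By construction it is distribution-based, commutes with increasing affine maps, and is less than $+\infty$.

For $X=0$, admissibility means that $z=-m/r\le K$. Then $J(z)\ge\theta(z)\ge z$, so $\Psi_s\ge0$. Taking $m=0$ and $r\downarrow0$ gives $\rho^s(0)=0$. Lemma 1, applied with $t=1$ and the constant $X'=q_{\varepsilon_0}(X)$, now yields $\rho^s(X)\ge q_{\varepsilon_0}(X)$ for $s\ge1$. Therefore $\rho$ is a risk measure, and

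$$\Delta(F)=\rho^4(F)-\rho^1(F)$$

is finite for every $F\in\mathcal D$.

If $G\ge F-\varepsilon$, then $q_{u-\varepsilon}(G)\le q_u(F)$ for $u>\varepsilon$. Shifting a uniform variable by $\varepsilon$ modulo 1 thus produces $X\sim F$ and $X'\sim G$ with $P(X'>X)\le\varepsilon$. So if $d_K(F,G)=t\varepsilon_0$ with $t\le1$,

$$\rho^{s-t}(F)\le\rho^s(G)\le\rho^{s+t}(F),\qquad s\in[2,3].$$

Integrating in $s$ gives

$$|\rho(G)-\rho(F)|\le\frac{\Delta(F)}{\varepsilon_0}\,d_K(F,G)\qquad\text{if }d_K(F,G)\le\varepsilon_0.\tag{5}$$

In particular $S^*(F)<\infty$. If $d_L(F,G)<\varepsilon\le\varepsilon_0$, the same argument applied to the translates of $F$ by $\pm\varepsilon$ gives $|\rho(G)-\rho(F)|\le\varepsilon(1+\Delta(F)/\varepsilon_0)$. Hence $\rho$ is robust. □

### 3.3 Subadditivity

Fix a $\kappa$-regular market $V$ and let $\mathcal B=\{Z\in V:\|Z\|_1\le2\}$. We first check that the cap has little effect in $V$.

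**Lemma 2.** *Let $Z\in V$.*

1. *If $P(Z>K)\le5\varepsilon_0$, then $J(Z)\ge R(Z)-\frac a4\|Z\|_1$.*
2. *If $Z\in\mathcal B$, then $P(Z>K)\le\varepsilon_0$ and $J(Z)\le R(Z)+\frac a{20}$.*

*Proof.* We have $(Z-\theta(Z))_+\le Z1_{\{Z>K\}}$. In the first case, (3) and the Cauchy–Schwarz inequality give

$$R(Z)-J(Z)\le M\kappa\sqrt{5\varepsilon_0}\,\|Z\|_1=\tfrac{\sqrt5}{10}\,a\|Z\|_1 .$$

In the second case $E[Z^2]\le4\kappa^2$. Apply Chebyshev's inequality, and then (3) with $(\theta(Z)-Z)_+=(-K-Z)_+\le Z^2/(4K)$. □

The next estimate uses the same mechanism as the proof of Pinsker's inequality by Cauchy–Schwarz.

**Lemma 3.** *Let $Z_0,Z_1\in\mathcal B$ and $t\in[0,1]$. Put $Y=Z_1-Z_0$, $Z_t=Z_0+tY$ and $A=\{|Z_0|\le L,\ |Z_1|\le L\}$. Then*

$$E\big[1_A\big((1-t)h(Z_0)+th(Z_1)-h(Z_t)\big)\big]\ge\frac{t(1-t)}{40}\|Y\|_1^2.\tag{6}$$

*Moreover, $J$ is convex on $\mathcal B$.*

*Proof.* By Markov's inequality $P(A^c)\le4/L=1/(4\kappa^2)$. Hence $E[|Y|1_{A^c}]\le\|Y\|_2/(2\kappa)\le\|Y\|_1/2$.

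Let $Q=1+|Z_0|+|Z_1|$, so that $E[Q]\le5$. On $A$ we have $h''\ge1/Q$ between $Z_0$ and $Z_1$. The left side of (6) is therefore at least

$$\frac{t(1-t)}2E\Big[\frac{Y^21_A}{Q}\Big]\ge\frac{t(1-t)}2\,\frac{(E[|Y|1_A])^2}{E[Q]}\ge\frac{t(1-t)}{40}\|Y\|_1^2.$$

Now let $W=(1-t)\theta(Z_0)+t\theta(Z_1)$. On $A$ we have $\theta(Z_i)=Z_i$. Using (6) on $A$, the convexity of $h$ on $A^c$, and the convexity of $\bar\rho$, we get

$$R(W)\le(1-t)J(Z_0)+tJ(Z_1)-\eta\,\frac{t(1-t)}{40}\|Y\|_1^2.$$

Since $\theta(x)+x^2/(2K)$ is convex, $\theta(Z_t)\le W+t(1-t)Y^2/(2K)$. By (3) and regularity,

$$J(Z_t)\le R(W)+\frac{M\kappa^2}{2K}\,t(1-t)\|Y\|_1^2=R(W)+a\,\frac{t(1-t)}{40}\|Y\|_1^2.$$

As $a\le\eta$, the two displays prove convexity. □

It remains to show that the infimum in (4) only involves the region where $J$ is convex.

**Lemma 4.** *For $X\in V$ and $s\in[0,4]$,*

$$\rho^s(X)=\inf\{\Psi_s(X;m,r):(X-m)/r\in\mathcal B\}.$$

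*Proof.* The pairs on the right are admissible by Lemma 2. Conversely, let $(m,r)$ be admissible, put $Z=(X-m)/r$, and suppose that $\lambda=\|Z\|_1>2$. Let $Z'=Z/\lambda$. The convexity of $h$, and (6) with $Z_0=0$, $Z_1=2Z'$, $t=1/2$, give

$$\lambda^{-1}E[h(\lambda Z')]\ge\tfrac12E[h(2Z')]\ge E[h(Z')]+\tfrac1{40}.$$

Thus $R(Z)\ge\lambda(R(Z')+5a)$. By both parts of Lemma 2,

$$J(Z)\ge\lambda\Big(J(Z')+5a-\frac a4-\frac a{20}\Big)\ge\lambda\big(J(Z')+sa\big).$$

Hence $\Psi_s(X;m,r)\ge\Psi_s(X;m,\lambda r)$, and the pair $(m,\lambda r)$ corresponds to $Z'\in\mathcal B$. □

*Proof of Theorem 1, part 2.* Let $X_0,X_1\in V$, and take pairs $(m_i,r_i)$ with $Z_i=(X_i-m_i)/r_i\in\mathcal B$. For $t=r_1/(r_0+r_1)$,

$$\frac{X_0+X_1-m_0-m_1}{r_0+r_1}=(1-t)Z_0+tZ_1\in\mathcal B.$$

By Lemma 3,

$$\Psi_s(X_0+X_1;m_0+m_1,r_0+r_1)\le\Psi_s(X_0;m_0,r_0)+\Psi_s(X_1;m_1,r_1).$$

By Lemma 4, $\rho^s$ is subadditive on $V$ for every $s\in[2,3]$, and so is $\rho$. □

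### 3.4 Accuracy and sensitivity

*Proof of Theorem 1, parts 3 and 4.* Let $X$ belong to a $\kappa$-regular market. If $X$ is constant, then $\rho(X)=\rho_0(X)$ and $\Delta(X)=0$, and both claims follow. Otherwise let $\mu$ be a median, $\tau=\tau(X)$ and $Y=(X-\mu)/\tau$, so that $\|Y\|_1=1$.

Whenever $Z=(X-m)/r\in\mathcal B$, Lemma 2 gives

$$\big|\Psi_s(X;m,r)-\bar\rho(X)-r\big(\eta E[h(Z)]+sa\big)\big|\le ra/2.\tag{7}$$

Use Lemma 4 for a lower bound and the pair $(\mu,\tau)$ for an upper bound. For $1\le s\le4$ we obtain

$$\bar\rho(X)\le\rho^s(X)\le\bar\rho(X)+\eta\tau\big(E[h(Y)]+\tfrac1{40}\big)\le\bar\rho(X)+2\delta\tau.\tag{8}$$

By (2) and subadditivity, $-\Lambda E[Y_-]\le\rho_0(Y)\le\Lambda E[Y_+]$. It follows that $|\rho_0(Y)-E[Y]|\le\Lambda$, so $|\bar\rho(X)-\rho_0(X)|\le\delta\Lambda\tau$. Together with (8), this gives $|\rho(X)-\rho_0(X)|\le3\Lambda\delta\tau=\gamma\tau$, which is part 3.

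For part 4 we need a sharper lower bound on $\rho^1$. Let $Z=(X-m)/r\in\mathcal B$ and $\lambda=r/\tau$. Then $\tau\le2r$ and $|\mu-m|\le\tau+2r\le4r$. So $Z=u+Y/\lambda$ for a constant $u$ with $|u|\le4$.

Since $h\ge0$ and $h'$ is 1-Lipschitz,

$$h(u+y)\ge h(y)-|u||y|.$$

We also have

$$\lambda h(y/\lambda)\ge h(y)-|y|\log_+\lambda .$$

For $\lambda\le1$ this is convexity. For $\lambda>1$ it follows from $h'(y)-h'(y/\lambda)\le\log\lambda$ for $y\ge0$.

Combining the two inequalities gives $rE[h(Z)]\ge\tau(E[h(Y)]-4-\log_+\lambda)$. By (7),

$$\Psi_1(X;m,r)\ge\bar\rho(X)+\eta\tau\Big(E[h(Y)]-4-\log_+\lambda+\frac\lambda{400}\Big)\ge\bar\rho(X)+\eta\tau\big(E[h(Y)]-9\big).$$

Lemma 4 and (8) now give $\Delta(X)\le10\eta\tau$. Finally

$$\frac{10\eta}{\varepsilon_0}=4.8\times10^8\,\frac{\Lambda^3\kappa^2\log(1+16\kappa^2)}{\gamma},$$

and part 4 follows from (5). □

### 3.5 Historical risk estimators

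The historical estimator of $\rho$ uses only the loss history of the portfolio being measured. It is strongly consistent and qualitatively robust at every distribution, and it inherits subadditivity from regular samples.

**Corollary 1.** *Suppose that $X_1,\dots,X_d$ generate a $\kappa'$-regular market $V$, with $\kappa'<\kappa$, and that we observe i.i.d. copies of $(X_1,\dots,X_d)$. Almost surely, for all large $n$, the historical estimator of $\rho$ is subadditive on the whole of $V$. Moreover, for every portfolio, with empirical loss distribution $F_n$, an arbitrary change of $k\le\varepsilon_0n$ observations moves the estimate by at most*

$$C\,\frac{\Lambda^3\kappa^2\log\kappa}\gamma\,\tau(F_n)\,\frac kn .$$

*Proof.* Since $V$ is finite dimensional, the empirical $L^1$ and $L^2$ norms converge almost surely to the true ones, uniformly on the unit sphere of $V$. So $V$ is eventually $\kappa$-regular under the empirical measure. Apply parts 2 and 4 of Theorem 1. □

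## 4 The variance threshold

We now let $\|\cdot\|$ be an arbitrary moment norm. Regularity, $\kappa$-coherence and $\mathcal C_\kappa$ refer to this norm.

### 4.1 Symmetric perturbations

Our lower bounds use subadditivity only through the following lemma.

**Lemma 5.** *Let $X,Y$ be integrable, with $\|X\|\le c_1\tau(X)$ and $\|Y\|\le c_2\|Y\|_1$. Then the law of $X$ belongs to $\mathcal C_{1+2c_1}$. If moreover $(X,Y)$ and $(X,-Y)$ have the same law, and $\rho$ is $\kappa$-coherent with $\kappa\ge1+2c_1+c_2$, then*

$$\rho(X)\le\rho(X+Y).$$

*Proof.* For every $m$,

$$\|X-m\|\le\|X-E[X]\|+|E[X]-m|\le(1+2c_1)\|X-m\|_1,$$

which proves the first claim. Let $Z=u+vX$ and $Z'=wY$. Since $Z+Z'$ and $Z-Z'$ have the same law, both $\|Z\|_1$ and $\|Z'\|_1$ are at most $\|Z+Z'\|_1$. Hence the span of $1,X,Y$ is $\kappa$-regular, and $2\rho(X)\le\rho(X+Y)+\rho(X-Y)=2\rho(X+Y)$. □

Call $U$ *spherical* if it is the first coordinate of a rotation-invariant planar vector $(U,U')$. Centered Gaussian and Student variables are spherical. So is a uniform variable on $[-1,1]$, as one sees by projecting the uniform law on the unit sphere of $\mathbb R^3$.

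Our first application shows that Theorem 1 cannot be obtained within the family of weighted quantiles studied in [8].

**Proposition 1.** *Let $\nu$ be a probability measure with compact support in $(0,1)$. For $\kappa\ge30$ and any moment norm, $\rho_\nu(F)=\int q_u(F)\,\nu(du)$ is not $\kappa$-coherent.*

*Proof.* Choose $v$ and $0<e\le1/8$ such that $0<v-e<v+e<1$, $\nu((1-v,1))=0$ and $g=\nu((1-v-e,1-v])>0$. Partition the probability space into events $A,B^+,B^-,A'$, the first three having probabilities $v-e,e,e$. Put $B=B^+\cup B^-$. Let $(U,U')$ be independent of the partition and rotation-invariant, with $U$ uniform on $[-1,1]$. Define

$$X=3(1_A-1_{A'})+\tfrac t21_B+\sqrt{1-t^2}\,U1_{B^c},\qquad Y=\tfrac t2(1_{B^+}-1_{B^-})+tU'1_{B^c}.$$

For small $t>0$ we have $|X|\le4$, $\tau(X)\ge1/3$, $|Y|\le t$ and $\|Y\|_1\ge t/3$. If $\rho_\nu$ were $\kappa$-coherent, Lemma 5 would give $\rho_\nu(X)\le\rho_\nu(X+Y)$.

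However, on $(1-v-e,1-v]$ the quantiles of $X$ and $X+Y$ equal $t/2$ and $0$ respectively. At lower levels they differ by at most $t^2$. Thus $\rho_\nu(X)-\rho_\nu(X+Y)\ge gt/2-t^2$, which is positive for small $t$. □

### 4.2 Norms which do not control the variance

For these norms, subadditivity forces a risk measure to react to a rare loss at least as strongly as the mean does.

**Theorem 2.** *Suppose that $\|\cdot\|$ does not control the variance. Let $U$ be spherical with $0<\|U\|<\infty$, and let $\rho$ be robust and $\kappa$-coherent, where $\kappa\ge12\|U\|/\|U\|_1$. If $A$ is independent of $U$ and $P(A)=\varepsilon\in(0,1)$, then*

$$\rho(U+z1_A)\ge\rho(U)+\varepsilon z\qquad\text{for }0<z\le\|U\|/\varphi(\varepsilon).\tag{9}$$

*Consequently, at the law $F$ of $U$, we have $b(\varepsilon;F)\ge\|U\|\,\omega(\varepsilon)$ and $S^*(F)=\infty$.*

*Proof.* We reach $z1_A$ from its mean by a stopped random walk, as in a Skorokhod embedding, and accompany each step by a small amount of spherical noise. By homogeneity assume that $\|U\|=1$.

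Let $k\ge2$. There is a bounded symmetric variable $D$ with $\|D\|=1$ and $E[D^2]\ge k^2$. To obtain it, take a variable whose $L^2$ norm exceeds $k$ times its moment norm, truncate it, give it a random sign, and normalize. Choose $n$ so large that $t=(kn)^{-1/2}$ satisfies $t|D|\le1/k$. Take independent copies $D_j$ of $D$, independent of $(U,U')$, and set

$$W_0=\varepsilon z,\qquad W_j=W_{j-1}+tD_j1_{\{0<W_{j-1}<z\}},\quad j=1,\dots,n.$$

This is a martingale with values in $[-1/k,z+1/k]$. Its increments are orthogonal, so

$$(z+1)^2\ge E[(W_n-W_0)^2]\ge nt^2k^2\,P(0<W_n<z)=k\,P(0<W_n<z).$$

Since $E[W_n]=\varepsilon z$, it follows that, as $k\to\infty$, $W_n$ converges in law to $z1_A$ and $P(W_n>0)\to\varepsilon$. Recall that $\varphi(\varepsilon')\le\max(1,\varepsilon'/\varepsilon)\varphi(\varepsilon)$. By the martingale property, for large $k$ and all $j$,

$$\|W_j\|\le\|W_n\|\le1/k+z\,\varphi(P(W_n>0))\le2.$$

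Put $v_j=1-(n-j)t^2\in[1-1/k,1]$ and consider

$$X=\sqrt{v_{j-1}}\,U+W_{j-1},\qquad Y=tU'+W_j-W_{j-1}.$$

Changing the signs of $U'$ and $D_j$ shows that $(X,Y)$ and $(X,-Y)$ have the same law. We have $\|X\|\le3$ and $\|Y\|\le2t$. Since $E|U+c|\ge E|U|$ for every constant $c$, we also have $\tau(X)\ge\|U\|_1/\sqrt2$ and $\|Y\|_1\ge t\|U\|_1$. Lemma 5 applies, because

$$1+(6\sqrt2+2)/\|U\|_1\le12/\|U\|_1\le\kappa.$$

By rotation invariance, $X+Y$ has the law of $\sqrt{v_j}\,U+W_j$. Chaining the $n$ inequalities gives

$$\rho(U+W_n)\ge\rho(\sqrt{v_0}\,U+\varepsilon z)=\sqrt{1-1/k}\;\rho(U)+\varepsilon z.$$

Letting $k\to\infty$ proves (9), by weak continuity.

The laws of $U$ and $U+z1_A$ are within $\varepsilon$ in total variation, so the largest allowed $z$ gives the bound on $b$. Finally $\varphi(0+)=0$, since otherwise $\|\cdot\|\ge\varphi(0+)\|\cdot\|_\infty$ would control the variance. Hence $\omega(\varepsilon)/\varepsilon\to\infty$. □

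### 4.3 A matching upper bound

The order $\omega(\varepsilon)$ is attained by a robust extension of a coherent risk measure. We select the trimming level through a sequence of intervals, in the spirit of Lepski's method [17].

**Proposition 2.** *Suppose that $\omega(0+)=0$. Let $\kappa\ge1$ and $\alpha,\delta\in(0,1)$. There is a robust risk measure $\rho$ which coincides on $\mathcal C_\kappa$ with $\bar\rho=(1-\delta)\mathrm{ES}_\alpha+\delta E$, and is therefore $\kappa$-coherent. It satisfies $b(\varepsilon;F)\le C\omega(\varepsilon)\tau(F)$ for $F\in\mathcal C_\kappa$ and all small $\varepsilon$, where $C$ does not depend on $F$ or $\varepsilon$.*

*Proof.* Write $\bar\rho(F)=\int_0^1q_uf(u)\,du$, where $\delta\le f\le1/\alpha$. For $F\in\mathcal C_\kappa$ with median $\mu$, (1) gives

$$\int_I|q_u-\mu|\,du\le\kappa\,\tau(F)\,\omega(|I|)\qquad\text{for Borel }I\subset(0,1).\tag{10}$$

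Fix $0<d_*\le\alpha/4$ with $\kappa\omega(2d_*)\le1/2$. For $d\le d_*$ define on $\mathcal D$

$$\Sigma(F)=\int_{d_*}^{1-d_*}\operatorname{sign}(u-\tfrac12)\,q_u\,du,\qquad T_d(F)=\frac{\int_d^{1-d}q_uf(u)\,du}{\int_d^{1-d}f(u)\,du}.$$

These functionals are weakly continuous, and $\Sigma\ge0$. On $\mathcal C_\kappa$, (10) and $d\le\omega(d)$ give

$$\tau/2\le\Sigma\le\tau,\qquad |T_d-\bar\rho|\le C_1\omega(d)\Sigma,$$

for some $C_1=C_1(\alpha,\kappa)$.

Choose $d_0\le d_*$ with $C_1\omega(d_0)\le\delta$. Put $d_j=2^{-j}d_0$ and $T_j^\pm=T_{d_j}\pm C_1\omega(d_j)\Sigma$. Each $T_j^\pm$ integrates the quantile function against a probability density supported in $[d_j,1-d_j]$ and bounded by $3/\alpha$. It is therefore a robust risk measure. Let

$$\Pi_j(y)=\max\big(T_j^-,\min(y,T_j^+)\big),\qquad r_j=\Pi_0\circ\dots\circ\Pi_{j-1}(T_j^+).$$

Maxima and minima of robust risk measures are robust risk measures, so each $r_j$ is one. The maps $\Pi_j$ are 1-Lipschitz, so for $i\ge j$

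$$|r_i-r_j|\le T_j^+-T_j^-=2C_1\omega(d_j)\Sigma.$$

Thus $r_j$ converges locally uniformly on $\mathcal D$ to a robust risk measure $\rho$. On $\mathcal C_\kappa$ the value $\bar\rho$ is fixed by every $\Pi_j$, so $\rho=\bar\rho$ there.

Now let $F\in\mathcal C_\kappa$ and $d_V(F,G)\le\varepsilon\le d_0/2$. Choose $j$ with $2\varepsilon\le d_j<4\varepsilon$. We have $q_{u-\varepsilon}(F)\le q_u(G)\le q_{u+\varepsilon}(F)$. For $i\le j$, (10) therefore gives

$$|T_i^\pm(G)-T_i^\pm(F)|\le\frac3\alpha\int_{d_j}^{1-d_j}\big(q_{u+\varepsilon}(F)-q_{u-\varepsilon}(F)\big)du\le\frac{3\kappa}\alpha\,\omega(4\varepsilon)\tau(F).$$

This bound passes through maxima and minima, so it holds for $r_j$. Combining it with $|\rho-r_j|\le T_j^+-T_j^-$ at $F$ and at $G$, and with $\omega(4\varepsilon)\le4\omega(\varepsilon)$, completes the proof. □

### 4.4 Classification of moment norms

**Theorem 3.** *Let $\|\cdot\|$ be a moment norm, let $\kappa\ge30$, and let $F_0$ be the uniform law on $[-1,1]$. Exactly one of the following cases occurs.*

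1. *The norm controls the variance. Then some robust $\kappa$-coherent risk measure has finite sensitivity at every distribution. The optimal order of $b(\varepsilon;F_0)$ is $\varepsilon$.*
2. *The norm does not control the variance and $\omega(0+)=0$. Then robust $\kappa$-coherent risk measures exist, and all of them have $S^*(F_0)=\infty$. The optimal order of $b(\varepsilon;F_0)$ is $\omega(\varepsilon)$.*
3. *$\omega(0+)>0$. Then no robust risk measure is $\kappa$-coherent.*

*Proof.* If $\|\cdot\|_2\le c\|\cdot\|$, every $\kappa$-regular market is $c\kappa$-regular for the $L^2$ norm, and Theorem 1 applies. Translating $F_0$ by $2\varepsilon$ shows that $b(\varepsilon;F_0)\ge2\varepsilon$ for every risk measure.

For $U\sim F_0$ we have $\|U\|\le1=2\|U\|_1$. So the second case follows from Theorem 2 and Proposition 2.

If $\omega(0+)>0$, then $\varphi(\varepsilon)=O(\varepsilon)=o(\sqrt\varepsilon)$, so the norm does not control the variance. By Theorem 2, the bias of a robust $\kappa$-coherent risk measure at $F_0$ would not tend to zero. This contradicts weak continuity. □

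| Moment norm | Optimal order of $b(\varepsilon;F_0)$ | Finite sensitivity |
|---|---|---|
| $L^1$ (no restriction) | no robust solution | impossible |
| $L^p$, $1<p<2$ | $\varepsilon^{1-1/p}$ | impossible |
| weak $L^2$ | $\varepsilon^{1/2}$ | impossible |
| $L^p$, $p\ge2$ | $\varepsilon$ | possible |

Table 1: Robust $\kappa$-coherent risk measures for $\kappa\ge30$. The weak $L^2$ norm is $\sup_AE[|X|1_A]/\sqrt{P(A)}$.

The optimal exponent thus jumps from $1/2$ to $1$ at $p=2$. A threshold at $p=2$ also appears in [23], for the different problem of statistics which are additive over independent risks and monotone in convex order.

## 5 Sensitivity analysis: the price of subadditivity

We return to the $L^2$ norm. Say that $\rho$ is *$\gamma$-accurate* if $|\rho-\mathrm{ES}_\alpha|\le\gamma\tau$ on $\mathcal C_\kappa$. Define its worst-case sensitivity by

$$\Gamma(\rho)=\sup\{S^*(F)/\tau(F):F\in\mathcal C_\kappa,\ \tau(F)>0\}.$$

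Let $\Gamma_{\rm all}$ be the infimum of $\Gamma(\rho)$ over robust $\gamma$-accurate risk measures. Let $\Gamma_{\rm coh}$ be the infimum over those which are also $\kappa$-coherent.

**Theorem 4.** *For $0<\alpha\le1/2$, $\kappa\ge30/\sqrt\alpha$ and $0<\gamma\le1/34$,*

$$\Gamma_{\rm coh}\asymp\frac{\kappa^2\log\kappa}{\alpha^3\gamma},\qquad \Gamma_{\rm all}\asymp\frac{\kappa^2}{\alpha^2\gamma},$$

*where $\asymp$ denotes equality up to absolute constant factors.*

*Proof.* The upper bound on $\Gamma_{\rm coh}$ is Theorem 1 with $\Lambda=1/\alpha$. For the lower bound, let $\rho$ be $\gamma$-accurate and $\kappa$-coherent, with $\Gamma=\Gamma(\rho)<\infty$. We use the double-or-nothing martingale, a classical witness to the lack of uniform convexity of $L^1$ (see [20] for the general theory).

*Step 1: test positions.* Put

$$\lambda=\kappa/30\ge\alpha^{-1/2},\qquad H=\lfloor2\log_2\lambda\rfloor\ge\log_2\lambda,\qquad n=\lceil1/\alpha\rceil .$$

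Choose an integer $N\ge1$ such that $w=\lambda(\alpha2^N)^{-1/2}$ satisfies

$$24\gamma\le nHw\le34\gamma\le1.\tag{11}$$

This is possible because $w>1$ for $N=1$, and successive values of $w$ have ratio $\sqrt2<34/24$. Since $w\le\alpha/H$ and $N=\log_2(\lambda^2/\alpha)+2\log_2(1/w)\le4H+2\log_2(1/w)$, we have $Nw\le4$.

Let $T$ be an event of probability $\alpha$. For $i\ge0$, let $\xi_i$ and $\xi_i'$ equal $2^i$ with probability $2^{-i}$, and $0$ otherwise. Let $\zeta$ and $\zeta_i$ be random signs. Take all these objects independent. Note that $\xi_0=\xi_0'=1$, and that $(1+\zeta_i)\xi_i$ has the law of $\xi_{i+1}$. For $1/\alpha\le x\le3/\alpha$ and $0\le k\le H$, define

$$X(x,k)=\Big(x+w\sum_{i=1}^N\xi_i\Big)1_T-\xi'_k1_{T^c}.$$

This variable is at least $1/\alpha$ on $T$ and nonpositive elsewhere. Hence $\mathrm{ES}_\alpha(X(x,k))=x+Nw$ and $\tau(X(x,k))\ge1$. Its $L^1$ norm is at most $3+\alpha Nw+1\le6$. Its $L^2$ norm is at most

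$$3\alpha^{-1/2}+4w\sqrt{\alpha2^N}+2^{H/2}\le8\lambda.$$

The bounds

$$1\le\tau\le6,\qquad\|\cdot\|_2\le8\lambda\tag{12}$$

remain true if the term $w\xi_N$ is deleted, and for mixtures of the resulting laws. By Lemma 5, all these laws belong to $\mathcal C_\kappa$.

*Step 2: deleting a rare loss.* Deleting $w\xi_N$ changes the law by at most $\alpha2^{-N}$ in total variation. Parametrize the segment between the two laws by $[0,1]$. By (12), the pointwise Lipschitz constant of $\rho$ along this segment is everywhere at most

$$e=6\Gamma\alpha2^{-N}=6\Gamma\alpha^2w^2/\lambda^2.$$

So the deletion changes $\rho$ by at most $e$.

*Step 3: using subadditivity.* For $k\ge1$ and $x+w\le3/\alpha$, consider

$$X=\Big(x+w\sum_{i=0}^{N-1}\xi_i\Big)1_T-\xi'_{k-1}1_{T^c},\qquad Y=w\sum_{i=0}^{N-1}\zeta_i\xi_i1_T-\zeta\xi'_{k-1}1_{T^c}.$$

The variable $X$ is $X(x+w,k-1)$ with $w\xi_N$ deleted, and $X+Y$ has the law of $X(x,k)$. We have $\|Y\|_2\le5\lambda$ and $\|Y\|_1\ge1-\alpha\ge1/2$. Lemma 5 applies with $c_1=8\lambda$ and $c_2=10\lambda$. With Step 2 it gives

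$$\rho(X(x+w,k-1))\le\rho(X(x,k))+e.\tag{13}$$

When $k=0$ we use instead the pointwise inequality $X(x+1,H)\le X(x,0)+1$, which gives

$$\rho(X(x+1,H))\le\rho(X(x,0))+1.\tag{14}$$

*Step 4: iteration.* Start from $X(1/\alpha,H)$. Apply (13) $H$ times and then (14) once, and perform this cycle $n$ times. The final value of $x$ is $1/\alpha+n+nHw\le3/\alpha$, so every step is legitimate.

Expected shortfall has increased by $n+nHw$, while $\rho$ has increased by at most $n+nHe$. By accuracy and (12), the two increases differ by at most $12\gamma$. Hence, by (11),

$$nHe\ge nHw-12\gamma\ge nHw/2.$$

Thus $e\ge w/2$, and

$$\Gamma\ge\frac{\lambda^2}{12\alpha^2w}\ge\frac{\lambda^2nH}{408\,\alpha^2\gamma}\ge\frac{\lambda^2\log_2\lambda}{408\,\alpha^3\gamma}.$$

Since $\lambda=\kappa/30\ge\sqrt2$, this is the required lower bound on $\Gamma_{\rm coh}$.

*Step 5: dropping subadditivity.* For the lower bound on $\Gamma_{\rm all}$, choose $N$ so that $24\gamma\le w\le34\gamma$. The positions $\alpha^{-1}1_T$ and $(\alpha^{-1}+w\xi_N)1_T$ satisfy (12), and their expected shortfalls differ by $w$. The argument of Step 2 gives $e\ge w-12\gamma\ge w/2$. Hence $\Gamma\ge\lambda^2/(408\alpha^2\gamma)$.

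For the upper bound, take an average of Value at Risk of the kind proposed in [8]:

$$\rho(F)=\frac1\alpha\int_{1-\alpha-d}^{1-d}q_u(F)\,du,\qquad d=\Big(\frac{\alpha\gamma}{2\kappa}\Big)^2.$$

It is robust. By (10) with $\omega(d)=\sqrt d$, we have $|\rho-\mathrm{ES}_\alpha|\le2\kappa\tau\sqrt d/\alpha=\gamma\tau$ on $\mathcal C_\kappa$.

For $F\in\mathcal C_\kappa$ and $u\in[d/2,1-d/2]$, Chebyshev's inequality gives $|q_u-\mu|\le\kappa\tau\sqrt{2/d}$. So for $\varepsilon\le d/2$,

$$b(\varepsilon;F)\le\frac1\alpha\int_{1-\alpha-d}^{1-d}(q_{u+\varepsilon}-q_{u-\varepsilon})\,du\le\frac{4\varepsilon\kappa\tau}\alpha\sqrt{\frac2d}\le\frac{12\kappa^2}{\alpha^2\gamma}\,\varepsilon\tau.\qquad\square$$

## 6 Discussion

### 6.1 Summary of the results

Under a moment bound on the market, the conflict between subadditivity and robustness has three regimes. Without uniform integrability, meaning $\omega(0+)>0$, the two properties are incompatible. With uniform integrability but no control of the variance, they are compatible, but the sensitivity must be infinite. Once the variance is controlled, exact subadditivity is compatible with finite sensitivity and with any prescribed approximation of expected shortfall.

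Theorem 4 also shows that, in its range of parameters, the average of Value at Risk proposed in [8] has the optimal order of sensitivity when subadditivity is not required. Restoring subadditivity costs a factor of order $\alpha^{-1}\log\kappa$. By Proposition 1, it also requires leaving the family of weighted quantiles.

### 6.2 Scope of the subadditivity property

The risk measure of Theorem 1 depends on $\kappa$. This cannot be avoided: a robust risk measure which is $\kappa$-coherent for every $\kappa$ would be subadditive on all bounded pairs, hence on all pairs by continuity, contrary to Theorem 3.

Regularity concerns every position in the market, including hedged ones. Our impossibility results concern the family of all markets satisfying a given moment bound. They do not exclude particular markets with infinite variance, such as elliptical ones, in which Value at Risk is subadditive.

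Robustness holds at all distributions, whereas subadditivity is guaranteed only for regular markets and regular samples. A few gross errors in a regular sample leave every risk figure close to its previous value, but they may destroy exact subadditivity.

Finally, the absolute constant in Theorem 1 is very large, and we have not tried to reduce it. The results determine what is possible and how the cost depends on $\alpha$, $\kappa$ and $\gamma$. Calibrating (4) for regulatory sample sizes is a separate problem.
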